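# A Converse Contraction Theorem for the Distributed Computation of Equilibria under Private Information

Claude

*Autonomous unpublished manuscript*

*For games with a common prior and a fixed quadratic cost of one's own decision, stability of the parallel policy iteration under all information structures is equivalent to contraction up to a factor of four, and this factor is sharp.*

**Key Words**—Game theory; stable equilibria; information structures; policy iteration; converse theorems.

**Abstract**—Static stochastic games with finite-dimensional decisions are studied under the requirement that best-response iteration converge in mean square whatever the players observe. For quadratic costs whose coefficients may vary randomly in a compact set, an exact test is obtained for parallel and for sequential updating. The main result concerns parallel updating under a common prior, with a fixed quadratic cost of one's own decision and reaction slopes in a compact set. If β is the worst convergence rate over all information structures and all random slopes in that set, and α is the best common contraction modulus in a norm that separates over the players, then β ≤ α ≤ 4β. No smaller constant holds for all numbers of players and all dimensions, even with constant slopes. The exact stability threshold is also found for two-player quadratic games whose subjective priors have a bounded likelihood ratio.

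## 1. INTRODUCTION

CONTRACTION OF THE REACTION MAPS is the standard guarantee that a distributed iteration finds a Nash equilibrium. Li and Başar (1987) established such a guarantee for convex games and carried it over to stochastic games with private measurements (their Corollary 1). They observed that the stochastic condition involves integral operators and can be hard to evaluate (their Remark 3.4). These operators also depend on who observes what, which the designer of an algorithm may not know. Which costs, then, give a stable equilibrium under *every* information structure, and how much contraction does this require?

Sufficient conditions that do not involve the probability law go back to Başar (1975, 1978); see Su and Xu (2025) for recent ones, and Başar (1985) for players with different priors. Uniqueness of equilibrium across information structures has been treated by Ui (2016) and Miyashita and Ui (2024). The latter give a numerical range condition, which is also necessary when interactions are undirected. Necessity of contraction is known in problems with a stronger adversary, such as chaotic relaxation (Chazan and Miranker, 1969), implementation without a common prior (Bergemann and Morris, 2009), and stability against arbitrary norm-bounded operators (Shamma, 1994; Ball et al., 2014). Under a common prior the adversary has only conditional expectations, which are positive orthogonal projections. No converse appears to be known in that case.

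Such a converse is proved here for parallel updating and a fixed quadratic cost of one's own decision. If the quadratic games with slopes in a given compact set remain stable under every information structure when the slopes are multiplied by four, then all games with slopes in that set, quadratic or not, are contractions in one and the same norm. The factor does not depend on the number of players or on the dimensions, and it cannot be lowered. Private information is essential. There are three-player games whose iteration terminates in finitely many steps under complete information, although their best contraction modulus is arbitrarily large.

Section 2 sets up the problem. Section 3 gives an exact stability test, which is used in Section 4 to prove the converse. Section 5 contains the three-player example and the proof of sharpness. Section 6 treats different priors, and Section 7 lists what remains open.

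## 2. PROBLEM FORMULATION

Decision maker $i$ (DM$i$), $i=1,\dots,n$, chooses $u^i\in\mathbb R^{d_i}$. Vectors and matrices of size $d=\sum d_i$ are partitioned accordingly. Write $\langle v,w\rangle=v^*w$, $|v|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\rho$ for the spectral radius. Real operators are complexified when spectra are discussed.

An *information structure* is a probability space with measurements $y^1,\dots,y^n$. A policy $\gamma^i$ is a square-integrable function of $y^i$. The space $\Gamma$ of policy profiles has the norm $\|\gamma\|=(E|\gamma|^2)^{1/2}$. Let $\Pi_i=E[\,\cdot\,|y^i]$, and let $\Pi$ apply $\Pi_i$ to the $i$th block of a random vector.

Let $\mathcal H$ be a nonempty compact set of real $d\times d$ matrices with symmetric positive definite diagonal blocks. A *model* for $\mathcal H$ is an information structure together with a random matrix $H\in\mathcal H$. In it, DM$i$ minimizes the expectation of

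$$g^i=\tfrac12\langle u^i,H_{ii}u^i\rangle+\Big\langle u^i,\sum_{j\ne i}H_{ij}u^j+b^i\Big\rangle, \tag{2.1}$$

where $b$ is square integrable. Split $H=B+C$. For the *parallel* scheme, $B$ is the block diagonal part of $H$. For the *sequential* scheme (Scheme 6.1 of Li and Başar), $B$ is the block lower triangular part, diagonal included. The best-response iteration is

$$\Pi(B\gamma_{k+1}+C\gamma_k+b)=0. \tag{2.2}$$

On $\Gamma$ the operator $\Pi B$ is block triangular with diagonal blocks $E[H_{ii}|y^i]$, so its inverse is bounded, uniformly over models. The difference of two runs of (2.2) is propagated by

$$T=-(\Pi B)^{-1}\Pi C .$$

If $\rho(T)<1$, there is a unique Nash equilibrium and all runs converge to it geometrically; the model is then called *stable*. If $\rho(T)>1$, some run is unbounded, by the uniform boundedness principle.

*Definition 2.1.* The *worst rate* $r(\mathcal H)$ of a scheme is the supremum of $\rho(T)$ over all models for $\mathcal H$. □

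Next let $\mathcal A$ be a nonempty compact set of real matrices with zero diagonal blocks. A *game with slopes in $\mathcal A$* has costs

$$g^i=\tfrac12|u^i|^2-\langle u^i,f^i(x,u^{-i})\rangle. \tag{2.3}$$

Here $x$ is a random state, $f$ is measurable, $f(x,0)$ is square integrable, and $f(x,\cdot)$ is continuously differentiable with Jacobian in $\mathcal A$. Any other fixed positive definite own-decision term can be brought to this form by a change of coordinates. The parallel iteration is $\gamma_{k+1}=\Pi f(x,\gamma_k)$. The games with $f$ affine in $u$ are the models for $I-\mathcal A$, and for them $T=\Pi A$ with a random $A\in\mathcal A$.

*Definition 2.2.* A norm or seminorm $q$ is *separable* if $q(u)^2=\sum_i q_i(u^i)^2$ for seminorms $q_i$. The *contraction modulus* $\alpha(\mathcal A)$ is the infimum of the $c\ge0$ for which some separable norm satisfies $q(Au)\le c\,q(u)$ for all $A\in\mathcal A$ and all $u$. The worst rate $r(I-\mathcal A)$ of the parallel scheme is denoted by $\beta(\mathcal A)$. □

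## 3. STABILITY UNDER ALL INFORMATION STRUCTURES

Call $\psi:\mathbb C^{d_i}\to\mathbb C^{d_i}$ *homogeneous* if it is continuous and $\psi(\lambda v)=\lambda\psi(v)$ for all $\lambda\in\mathbb C$. For $d_i=1$ this means that $\psi$ is linear.

*Definition 3.1.* A *multiplier at* $z\in\mathbb C$ is a tuple of homogeneous maps $\psi_1,\dots,\psi_n$ such that

$$\operatorname{Re}\sum_i\big\langle\psi_i(w^i),((zB+C)w)^i\big\rangle>0\quad\text{for all }H\in\mathcal H,\ w\in\mathbb C^d\setminus\{0\}. \tag{3.1}$$

□

*Theorem 1.* Consider either scheme, and let $\varrho>0$.

(i) $r(\mathcal H)<\varrho$ if and only if there is a multiplier at every $z$ with $|z|=\varrho$.

(ii) If there is no multiplier at $z$, then $z$ lies in the spectrum of $T$ for some model.

(iii) If $\mathcal H$ is a single matrix, linear multipliers suffice, and the model in (ii) can be taken Gaussian with $z$ an eigenvalue. □

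*Remark 3.1.* By (i) and (ii), the supremum $r(\mathcal H)$ is attained. Hence all models are stable exactly when there are multipliers on the unit circle. For constant coefficients this is a linear matrix inequality at each $z$, similar to the scaling tests for self-adjoint uncertainty (Meinsma et al., 2000). The Gaussian construction for that case, in which each player observes his own decision, is borrowed from Bergemann and Morris (2013). Random coefficients need a different construction. □

*Proof of Theorem 1.* Suppose first that there are multipliers on the circle $|z|=\varrho$. By compactness there is $\delta>0$ such that, at each point of the circle, some multiplier has $|\psi_i(v)|\le|v|$ and makes the left side of (3.1) at least $\delta|w|^2$. Taking $w$ with one nonzero block gives $\operatorname{Re}\langle\psi_i(v),zH_{ii}v\rangle\ge0$. The bound therefore survives when $B$ is replaced by $B_t=B+t\operatorname{diag}(H_{ii})$, $t\ge0$.

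Fix a model, put $w=\gamma$ and take expectations. Since $\psi_i(\gamma^i)$ is a function of $y^i$,

$$\delta\|\gamma\|\le\|\Pi(zB_t+C)\gamma\|. \tag{3.2}$$

The operator $T_t=-(\Pi B_t)^{-1}\Pi C$ is norm continuous in $t$ and tends to zero. Choose $t_0$ with $\|T_{t_0}\|<\varrho$. By (3.2) there is $\delta'>0$ with $\|(z-T_t)\gamma\|\ge\delta'\|\gamma\|$ for $|z|=\varrho$ and $0\le t\le t_0$.

If $\rho(T_t)<\varrho$, the maximum principle bounds the resolvent of $T_t$ by $1/\delta'$ on all of $|z|\ge\varrho$. Then $\rho(T_{t'})<\varrho$ whenever $\|T_{t'}-T_t\|<\delta'$. Finitely many such steps lead from $t_0$ to $0$, so $\rho(T)<\varrho$. Multipliers also exist on a slightly smaller circle, so $r(\mathcal H)<\varrho$. The other half of (i) follows from (ii).

For (ii), write $M=zB+C$. The left sides of (3.1) form a real vector space of continuous functions on the compact set $\mathcal H\times\{|w|=1\}$. If none is strictly positive, the Hahn–Banach theorem gives a probability measure that annihilates them all. Since $\psi$ may be multiplied by complex constants, a random pair $(H,w)$ with this law satisfies

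$$E\langle\psi(w^i),(Mw)^i\rangle=0\quad\text{for every }i\text{ and every homogeneous }\psi. \tag{3.3}$$

Let $\xi\in\mathbb C$ be independent of $(H,w)$, with density $\pi^{-1}|\xi|^{-4}$ on $|\xi|\ge1$. Then $E[|\xi|^2;\,a\le|\xi|\le a']=2\log(a'/a)$ for $1\le a\le a'$. Let DM$i$ observe $y^i=\xi w^i$. For $L>1$ put

$$\chi=1\{|\xi|\le L\},\qquad \chi_i=1\{1\le|y^i|\le L\},\qquad \gamma^i=\chi_i\,y^i .$$

On the event $w^i\neq0$,

$$E\big[\,|\xi|^2|\chi-\chi_i|^2\,\big|\,H,w\big]=4\min\{\log(1/|w^i|),\log L\}.$$

By dominated convergence, as $L\to\infty$,

$$\|\xi(\chi-\chi_i)1\{w^i\ne0\}\|=o(\sqrt{\log L}). \tag{3.4}$$

Thus $\|\gamma-\chi\xi w\|=o(\sqrt{\log L})$, while $\|\chi\xi w\|^2=2\log L$.

Now consider $\Pi_i[\chi\xi(Mw)^i]$. On the event $\{y^i=0\}=\{w^i=0\}$ it vanishes, because $E[\chi\xi]=0$. Off this event, (3.4) allows $\chi$ to be replaced by $\chi_i$ with an error $o(\sqrt{\log L})$. For bounded continuous $\phi$,

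$$E\langle\phi(y^i),\chi_i\xi(Mw)^i\rangle=E\langle\psi(w^i),(Mw)^i\rangle,\qquad \psi(v)=\frac1\pi\int_{1\le|\xi v|\le L}\bar\xi\,\phi(\xi v)\,|\xi|^{-4}\,d\xi ,$$

where $d\xi$ is area measure. The restriction $|\xi|\ge1$ is automatic here because $|w^i|\le1$. A change of variable shows that $\psi$ is homogeneous, so the expectation is zero by (3.3). Hence $\Pi_i[\chi_i\xi(Mw)^i]=0$, and $\|\Pi M\gamma\|=o(\|\gamma\|)$. As $z-T=(\Pi B)^{-1}\Pi M$, this proves (ii).

For (iii), suppose there is no linear multiplier at $z$. Then no block diagonal $D$ makes $D^*M+M^*D$ positive definite. Separation gives a Hermitian $X\succeq0$, $X\ne0$, with $(MX)_{ii}=0$ for all $i$. Let $y$ be a centered circular complex Gaussian vector with covariance $X$, and let DM$i$ observe $y^i$. Then $(My)^i$ is independent of $y^i$, so $\gamma=y$ satisfies $T\gamma=z\gamma$. By the argument for (3.2), there is then no multiplier of any kind at $z$. □

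## 4. NECESSITY OF CONTRACTION

The following theorem is the main result.

*Theorem 2.* For every nonempty compact set $\mathcal A$ of real matrices with zero diagonal blocks,

$$\beta(\mathcal A)\le\alpha(\mathcal A)\le4\beta(\mathcal A). \tag{4.1}$$

Moreover:

(i) For each $c>\alpha(\mathcal A)$ there is a separable norm $q$ such that, for every game (2.3) with slopes in $\mathcal A$ and every information structure, the map $\gamma\mapsto\Pi f(x,\gamma)$ has Lipschitz constant at most $c$ in the norm $(Eq(\gamma)^2)^{1/2}$.

(ii) If $\mathcal A=\{A\}$, then $\alpha=\inf\|DAD^{-1}\|_2$ over real invertible block diagonal $D$. □

*Remark 4.1.* Suppose that the parallel scheme is stable in every model for $I-4\mathcal A$. By Remark 3.1, $4\beta(\mathcal A)<1$, so every nonquadratic game with slopes in $\mathcal A$ is a global contraction under every information structure. Conversely, if $\alpha(\mathcal A)>4$, some quadratic game with slopes in $\mathcal A$ has unbounded runs. For a single matrix the measurements in that game can be taken Gaussian. □

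*Remark 4.2.* For two players and constant slopes, $\alpha=\beta=\rho(A)$. Indeed, complete information gives $\beta\ge\rho(A)$. For $c>\rho(A)$, the matrix $\sum_{k\ge0}c^{-2k}(A^k)^\top A^k$ is block diagonal and defines a separable norm with modulus at most $c$. So the gap in (4.1) requires three players or varying slopes. □

*Remark 4.3.* Stability of the sequential scheme gives no bound on $\alpha$ that is independent of $n$. Take scalar decisions and $H=\frac12(I+\mathbf 1\mathbf 1^\top)$, for which $\alpha(\{I-H\})\ge(n-1)/2$. As in the classical analysis of Gauss–Seidel iteration, for $z=e^{\mathrm i\theta}$,

$$\operatorname{Im}\big(e^{-\mathrm i\theta/2}w^*(zB+C)w\big)=\sin(\theta/2)\,|w|^2 .$$

This gives a multiplier for $0<\theta<2\pi$, and the identity is one at $z=1$. Every model is therefore stable under sequential updating. □

Three lemmas are needed. The first turns failure of contraction into a finite certificate.

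*Lemma 1.* If $0<c<\alpha(\mathcal A)$, there are $A_1,\dots,A_m\in\mathcal A$ and $u_1,\dots,u_m\in\mathbb R^d$, the vectors not all zero, such that

$$\sum_s q_i(c\,u_s^i)^2\le\sum_s q_i\big((A_su_s)^i\big)^2 \tag{4.2}$$

for every $i$ and every seminorm $q_i$ on $\mathbb R^{d_i}$.

*Proof.* Among the $\mathcal A$-invariant subspaces $W=\prod W^i$ with $\alpha(\mathcal A|_W)>c$, choose one of least dimension. The claim is that no nonzero separable seminorm $q$ on $W$ satisfies $q(Au)\le c\,q(u)$ for all $A\in\mathcal A$ and $u\in W$.

Suppose one does. Its kernel $W_0$ is a smaller invariant product subspace, so $\alpha(\mathcal A|_{W_0})\le c$. Let $c<c''<c'$. Take a separable norm $q_0$ on $W_0$ with modulus at most $c''$, and a block diagonal projection $P$ of $W$ onto $W_0$. Since $PAu=APu+PA(u-Pu)$ and $q$ is a norm on $\ker P$, there are constants $\kappa,\kappa'$ with

$$q_0(PAu)\le c''q_0(Pu)+\kappa q(u),\qquad q_0(PAu)^2\le c'^2q_0(Pu)^2+\kappa' q(u)^2 .$$

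For small $\varepsilon>0$, the separable norm $(q(u)^2+\varepsilon q_0(Pu)^2)^{1/2}$ has modulus at most $c'$ on $W$. Letting $c'\downarrow c$ contradicts the choice of $W$.

Let $\mathcal V$ be the set of squares of separable seminorms on $W$ whose values on a fixed basis sum to one. It is convex, and it is compact by the Arzelà–Ascoli theorem. By the claim, each $V\in\mathcal V$ has $V(Au)>c^2V(u)$ for some pair $(A,u)$. By compactness, finitely many pairs $(A_s,u_s)$ serve for all of $\mathcal V$.

The vectors $(V(A_su_s)-c^2V(u_s))_s$ thus form a compact convex set that misses the nonpositive orthant. Separation gives $\lambda_s\ge0$ with $\sum_s\lambda_s[V(A_su_s)-c^2V(u_s)]>0$ on $\mathcal V$. Replace $u_s$ by $\sqrt{\lambda_s}\,u_s$, and take $V$ to depend on one block only. □

Write $\operatorname{abs}K$ for the matrix of absolute values of the entries of $K$. The next lemma is a finite form of a known duality for regular operators (see Pisier, 2010).

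*Lemma 2.* Let $e_1,\dots,e_m$ and $f_1,\dots,f_m$ be real vectors with $\sum q(e_s)^2\le\sum q(f_t)^2$ for every seminorm $q$. Then $e_s=\sum_tK_{st}f_t$ for a real matrix $K$ with $\|\operatorname{abs}K\|_2\le1$.

*Proof.* Let $\mathcal K$ be the compact convex set of real $K$ with $\|\operatorname{abs}K\|_2\le1$. Let $\mathcal G$ consist of the matrices with $|G_{st}|\le a_sb_t$ for some nonnegative vectors $a,b$ of length at most one. The set $\mathcal G$ is compact and symmetric, and it is convex by the Cauchy–Schwarz inequality. Its polar is $\mathcal K$, so the polar of $\mathcal K$ is $\mathcal G$.

If the conclusion fails, there are vectors $\phi_s$ with

$$\max_{K\in\mathcal K}\sum_{s,t}K_{st}\langle\phi_s,f_t\rangle<1<\sum_s\langle\phi_s,e_s\rangle .$$

Hence $|\langle\phi_s,f_t\rangle|\le a_sb_t$ with $|a|,|b|\le1$. Because the first inequality is strict, all $a_s$ can be taken positive. The seminorm $q(v)=\max_s|\langle\phi_s,v\rangle|/a_s$ satisfies $q(f_t)\le b_t$. Therefore

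$$1<\sum_s a_s\,q(e_s)\le\Big(\sum_s q(e_s)^2\Big)^{1/2}\le\Big(\sum_t q(f_t)^2\Big)^{1/2}\le1,$$

a contradiction. □

The last lemma realizes certain Hermitian matrices by random messages about a state $s\in\{1,\dots,m\}$.

*Lemma 3.* Let $R$ be an $m\times m$ Hermitian matrix with $\|\operatorname{abs}R\|_2\le1$. There are finitely many messages $\mu$, conditional probabilities $\pi(\mu|s)$ and complex numbers $\theta_\mu(s)$ with the following properties. The vectors $v_\mu(s)=\pi(\mu|s)\theta_\mu(s)$ satisfy $\sum_\mu v_\mu v_\mu^*=\frac12(I+R)$, and for each $\mu$,

$$\theta_\mu\equiv0\quad\text{or}\quad\sum_s\pi(\mu|s)|\theta_\mu(s)|^2=1. \tag{4.3}$$

*Proof.* Perron vectors of the irreducible components of the symmetric matrix $\operatorname{abs}R$ give a positive vector $p$ with $(\operatorname{abs}R)p\le p$. Thus $\sigma_s=\sum_{t\ne s}|R_{st}|p_t/p_s\le1-|R_{ss}|$. Three kinds of message are used, and unspecified entries are zero.

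(a) For $s<t$ with $R_{st}\ne0$, the message $\mu=\{s,t\}$ has $\pi(\mu|s)=|R_{st}|p_t/p_s$ and $\pi(\mu|t)=|R_{st}|p_s/p_t$, with

$$v_\mu(s)=\sqrt{\pi(\mu|s)/2},\qquad v_\mu(t)=\sqrt{\pi(\mu|t)/2}\;\overline{R_{st}}/|R_{st}| .$$

(b) The message $\mu=\{s\}$ has $\pi(\mu|s)=(1-\sigma_s+R_{ss})/2$ and $v_\mu(s)=\sqrt{\pi(\mu|s)}$.

(c) A null message has $\pi(\mu|s)=(1-\sigma_s-R_{ss})/2$ and $v_\mu=0$.

For each $s$ the probabilities are nonnegative and sum to one. Put $\theta_\mu(s)=v_\mu(s)/\pi(\mu|s)$ where $\pi(\mu|s)>0$, and zero elsewhere. Then (4.3) holds. The off-diagonal entries of $\sum v_\mu v_\mu^*$ are $R_{st}/2$, and the diagonal entries are $\sigma_s/2+(1-\sigma_s+R_{ss})/2=(1+R_{ss})/2$. □

*Proof of Theorem 2.* Let $q$ be a separable norm with modulus at most $c$. By the mean value inequality, $f(x,\cdot)$ is $c$-Lipschitz for $q$. By Jensen's inequality for each $q_i^2$, the operator $\Pi$ does not increase $Eq(\cdot)^2$. This proves (i) and $\beta\le\alpha$.

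For the converse, let $0<c<\alpha(\mathcal A)$. Lemma 1, followed by Lemma 2 for each player, gives matrices $K_i$ with $\|\operatorname{abs}K_i\|_2\le1$ and

$$\sum_t(K_i)_{st}(A_tu_t)^i=c\,u_s^i .$$

On the space of tuples $(w_1,\dots,w_m)\in(\mathbb C^d)^m$, let $\hat A$ apply $A_s$ to $w_s$. Let $K$ act by $K_i$ on the index $s$ in the blocks of DM$i$. Then $K\hat A$ has the eigenvalue $c$. Put

$$F(\zeta)=\tfrac14\,(K+2\zeta I+\zeta^2K^\top)\hat A,\qquad\zeta\in\mathbb C,$$

so that $\rho(F(0))\ge c/4$. This is a matrix version of the substitution by which Visser (1946) compared real and complex norms of polynomials. The maximum principle gives

$$|\operatorname{tr}F(0)^k|\le md\max_{|\zeta|=1}\rho(F(\zeta))^k\quad\text{for all }k.$$

Since $\limsup_k|\operatorname{tr}F(0)^k|^{1/k}=\rho(F(0))$, some $\zeta$ with $|\zeta|=1$ has $\rho(F(\zeta))\ge c/4$.

For this $\zeta$ one has $F(\zeta)=\zeta S\hat A$, where $S$ acts in the blocks of DM$i$ by

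$$S_i=\tfrac12(I+R_i),\qquad R_i=\tfrac12(\bar\zeta K_i+\zeta K_i^\top).$$

Each $R_i$ is Hermitian with $\|\operatorname{abs}R_i\|_2\le1$. Choose $w\ne0$ and $z$ with

$$S\hat Aw=zw,\qquad|z|\ge c/4. \tag{4.4}$$

It remains to show that there is no multiplier at $z$. Draw $s$ uniformly from $\{1,\dots,m\}$. Given $s$, draw independently for each player a message $\mu_i$ according to Lemma 3 for $R_i$. Suppressing the dependence of $\pi,\theta,v$ on $i$, define

$$\eta^i_\mu=z^{-1}\sum_t\overline{v_\mu(t)}\,(A_tw_t)^i,\qquad U^i=\theta_{\mu_i}(s)\,\eta^i_{\mu_i}.$$

By (4.4),

$$E[U^i\,|\,s]=\sum_\mu v_\mu(s)\eta^i_\mu=z^{-1}(S\hat Aw)^i_s=w_s^i ,$$

so $U$ is not almost surely zero. The diagonal blocks of $A_s$ vanish and the messages are conditionally independent. Hence $E[(A_sU)^i\,|\,s,\mu_i]=(A_sw_s)^i$. For any homogeneous $\psi$, it follows that

$$\begin{aligned}
E\big\langle\psi(U^i),\,zU^i-(A_sU)^i\big\rangle
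&=\frac1m\sum_\mu\Big\langle\psi(\eta^i_\mu),\ \sum_s\pi(\mu|s)\overline{\theta_\mu(s)}\,\big[z\theta_\mu(s)\eta^i_\mu-(A_sw_s)^i\big]\Big\rangle\\
&=\frac1m\sum_\mu\big\langle\psi(\eta^i_\mu),\,z\eta^i_\mu\big\rangle\Big(\sum_s\pi(\mu|s)|\theta_\mu(s)|^2-1\Big).
\end{aligned}$$

Every term is zero by (4.3), since $\theta_\mu\equiv0$ forces $\eta^i_\mu=0$. For the parallel scheme $zB+C=zI-A$, so (3.1) cannot hold. Theorem 1(ii) now gives $\beta\ge|z|\ge c/4$. Letting $c\uparrow\alpha$ proves (4.1).

For (ii), the stated infimum is clearly at least $\alpha$. Let $c>0$ be smaller than it. Then no block diagonal $Q\succ0$ has $c^2Q-A^\top QA\succ0$. Separation gives a real $X\succeq0$, $X\ne0$, with $(AXA^\top)_{ii}\succeq c^2X_{ii}$ for all $i$. If $u$ is centered Gaussian with covariance $X$, then $(Au)^i$ is distributed as $cu^i$ plus independent centered noise. By Jensen's inequality, $Eq(Au)^2\ge c^2Eq(u)^2>0$ for every separable norm. Hence $\alpha\ge c$. □

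## 5. AN ILLUSTRATIVE EXAMPLE AND SHARPNESS OF THE CONSTANT

Both results of this section use games built from polynomials. Let $p$ be a real homogeneous polynomial of degree $h$ in noncommuting letters $t_1,t_2,\dots$, with no two adjacent letters equal in any of its words. Introduce one player for each letter that occurs, and a further player DM0 with a scalar decision $u^0$.

For each word $\omega=t_{i_h}\cdots t_{i_1}$ with coefficient $c_\omega$, and each $l\le h$, give DM$i_l$ a coordinate $u_{\omega,l}$. Define $A_p$ by

$$(A_pu)_{\omega,1}=u^0,\qquad(A_pu)_{\omega,l+1}=u_{\omega,l},\qquad(A_pu)^0=\sum_\omega c_\omega u_{\omega,h}.$$

Its diagonal blocks are zero. Let $\Delta_0,\Delta_1,\dots$ be bounded operators on a Hilbert space, and let $\Delta$ apply $\Delta_i$ to every coordinate of DM$i$. Then

$$\rho(\Delta A_p)^{h+1}=\rho\big(\Delta_0\,p(\Delta_1,\Delta_2,\dots)\big). \tag{5.1}$$

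Indeed, $\Delta A_p$ moves cyclically through the levels $l=0,\dots,h$. Its $(h+1)$th power is block diagonal, and the blocks are cyclic rearrangements of one product, so they have equal spectral radii. The block at level zero is $\Delta_0p(\Delta)$. For $\Delta=\Pi$, the left side of (5.1) is $\rho(T)^{h+1}$, because $\Pi A_p$ maps into $\Gamma$.

*Example 5.1.* Take $p=c(t_1t_2-t_2t_1)$, which gives three players. The matrix $A_p$ is nilpotent, so under complete information the parallel iteration terminates in finitely many steps for every $c$. The same is true if the decision of any one player is frozen.

Now take three equally likely states. Let DM0 observe the state, DM1 only whether it is the first, and DM2 only whether it is the third. On the plane of zero-mean functions, $\Pi_1$ and $\Pi_2$ project onto lines that meet at $60^\circ$. Their commutator has eigenvalues $\pm\mathrm i\sqrt3/4$ there, so

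$$\rho(T)=(\sqrt3\,|c|/4)^{1/3}.$$

The iteration diverges for $|c|>4/\sqrt3$, and $\alpha\to\infty$ as $|c|\to\infty$. The instability arises because DM1's expectation of DM2's expectation differs from DM2's expectation of DM1's. □

*Theorem 3.* For each $\varepsilon>0$ there are $n$, dimensions $d_1,\dots,d_n$, and a single matrix $A$ with zero diagonal blocks such that $\alpha(\{A\})>(4-\varepsilon)\beta(\{A\})>0$. □

*Proof.* The construction adapts commutative polynomials used by Campos et al. (2015). Let $Q_0=t_1-t_2$ and

$$Q_{k+1}=Q_k(t')^2-Q_k(t'')^2,$$

where $t'$ and $t''$ are disjoint sets of noncommuting letters. The degree of $Q_k$ is $h=2^k$. Induction gives three facts.

(a) At self-adjoint operators between $0$ and $I$, the value of $Q_k$ is self-adjoint and has norm at most one.

(b) The absolute values of the coefficients of $Q_k$ sum to at most $4^h/2$.

(c) At suitable complex numbers of modulus one, $|Q_k|=4^h/2$. For the inductive step take $t''=e^{\mathrm i\pi/(2h)}t'$, so that $Q_{k+1}=2Q_k(t')^2$.

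Replace each letter $t_j$ by the average of $m=h4^h$ new letters $t_{j,1},\dots,t_{j,m}$, and expand. By (b), the words with two equal adjacent letters have total absolute coefficient at most $(h-1)4^h/(2m)\le1$. Delete them, call the result $p$, and put $A=A_p$.

An average of conditional expectations lies between $0$ and $I$. So (a) gives $\|p(\Pi)\|\le2$ under every information structure, and $\beta^{h+1}\le2$ by (5.1).

Next give each $t_{j,l}$ the value of $t_j$ from (c), and put $\Delta_0=1$. The resulting matrix $\Delta$ is unitary and commutes with all block diagonal matrices. By Theorem 2(ii), $\alpha\ge\rho(\Delta A)$, so (5.1) yields $\alpha^{h+1}\ge4^h/2-1$. In particular $\beta>0$ by (4.1), and

$$\frac{\alpha}{\beta}\ge\Big(\frac{4^h-2}{4}\Big)^{1/(h+1)}\longrightarrow4\qquad(k\to\infty).$$

□

## 6. GAMES WITH DIFFERENT SUBJECTIVE PROBABILITIES

If DM$i$ uses a prior whose density is bounded above and away from zero, that density simply multiplies the $i$th block row of $H$. Theorem 1 therefore covers the setting of Başar (1985) and of Example 3.1 of Li and Başar (1987), for quadratic costs and such densities. For two players the test can be solved explicitly.

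*Corollary 1.* Let two players have costs $\frac12|u^i|^2-\langle u^i,A_{ij}u^j+b^i\rangle$, $j\ne i$, with constant $A_{12}$ and $A_{21}$. Let their priors have a likelihood ratio $\ell=dP^2/dP^1$ with $\operatorname{ess\,sup}\ell\le\Lambda\operatorname{ess\,inf}\ell$, where $1\le\Lambda<\infty$. The largest value of $\rho(T)$ for the sequential scheme, over all such priors and all measurements, is

$$\rho(A_{12}A_{21})\,\frac{(1+\sqrt\Lambda)^2}{4\sqrt\Lambda}.$$

□

*Proof.* Let $E^i$ be conditional expectation given $y^i$ under $P^i$. One sweep acts on DM2's policy as $A_{21}A_{12}\otimes E^2E^1$. Triangularizing the matrix factor shows that the spectral radius is $\rho(A_{12}A_{21})\rho(E^2E^1)$. So it suffices to treat scalar decisions with $A_{12}=A_{21}=1$, where the sequential radius is the square of the parallel one.

Constant factors in $\ell$ are immaterial. The models are thus those for the matrices with rows $(1,-1)$ and $(-\ell,\ell)$, where $\Lambda^{-1/2}\le\ell\le\Lambda^{1/2}$. Put $\varrho_0=(\Lambda^{1/4}+\Lambda^{-1/4})/2$, so that $1+\ell\le2\varrho_0\sqrt\ell$.

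For $|z|>\varrho_0$, take $\psi_i(v)=zv/|z|$. The left side of (3.1) is then at least

$$|z|\big(|w^1|^2+\ell|w^2|^2\big)-(1+\ell)|w^1||w^2|>0 .$$

Suppose that $\psi_i(v)=e_iv$ is a multiplier at $z=\varrho_0$, and put $\epsilon_i=\operatorname{Re}e_i$. Testing on real $w$ gives $\epsilon_i>0$ and $(\epsilon_1+\ell\epsilon_2)^2<4\varrho_0^2\epsilon_1\epsilon_2\ell$. This says that $\Lambda^{-1/2}<\ell\epsilon_2/\epsilon_1<\Lambda^{1/2}$, which cannot hold at both endpoints of the range of $\ell$. By Theorem 1 the worst parallel rate is $\varrho_0$, and it is attained. □

*Remark 6.1.* The loss of stability here is a mean-square effect. Conditional expectations do not increase the supremum norm, so bounded initial errors decay whenever $\rho(A_{12}A_{21})<1$. The general construction in Theorem 1(ii) likewise uses unbounded measurements. □

## 7. CONCLUSIONS

Stability of the policy iteration under all information structures has been characterized for quadratic costs with coefficients in a compact set. For parallel updating, a common prior and a fixed quadratic cost of one's own decision, it has been shown to be equivalent to contraction in a separable norm, up to a sharp factor of four. When the information structure is unknown, a contraction condition therefore gives up at most that factor in the admissible strength of the coupling.

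Three questions remain open. The examples of Theorem 3 have many players and vector decisions, so the best constant for fixed $n\ge3$, or for scalar decisions, is not determined. For nonquadratic costs the converse concerns the whole class of games with slopes in a given set, and a converse for an individual nonlinear game has not been proved. Finally, Theorem 1 allows the curvature in one's own decision to be random, but no counterpart of Theorem 2 has been obtained for that case.
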